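\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ck}{{\cal K}}
\newcommand{\ch}{{\cal H}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}

\begin{document}

\title{An infinite server system with packing constraints:\\ the value of knowing service times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many servers must be kept occupied in an infinite server system with general packing constraints, a model of virtual machine placement in a data center. Customers of several types arrive at rates proportional to $r$, and each must be assigned to a server at once. The best known disciplines exceed a linear programming bound by $O(\sqrt r)$ servers.

Suppose that each service time is known on arrival. We show that, for all packing constraints and all arrival rates, an online discipline that never moves a customer can stay within $O(r^{1/4})$ servers, on average, of a system that is repacked optimally at every instant. The exponent $1/4$ is sharp.

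More generally, let service times be forecast with an exponentially distributed error of mean $\sigma$, and let $m$ migrations per unit time be allowed. For almost all arrival rates the dual linear program has a unique solution. If this solution is integer, the smallest possible excess is bounded. Otherwise its exact order is
$$
\min\{r^{1/4}+\sqrt{r\sigma},~ r/m\}.
$$
Without forecasts the same formula holds with $\sigma=1$. In particular, the order $\sqrt r$ cannot be improved in the original model.
\end{abstract}

\section{Introduction}

A cloud data center places virtual machines (VMs) on physical hosts, and tries to use as few hosts as possible. Stolyar \cite{St13} modeled this as a service system with infinitely many servers (hosts) and several types of customers (VMs). When the arrival rates are proportional to a large parameter $r$, the number of servers needed is $rL(\rho)+o(r)$, where $L(\rho)$ is the value of a linear program. Several disciplines are now known to attain this first order term. They use no information about individual service times, and they never move a customer.

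Data centers, however, do forecast VM lifetimes and do migrate VMs. In this model any benefit of doing so lies in the $o(r)$ term. Our aim is to find the order of that term under the best discipline, and its dependence on what the discipline knows and may do. The setting is as follows:\\
(a) The packing constraints are arbitrary, except that a subset of a feasible set of customers is feasible.\\
(b) Arrivals are Poisson, and nothing is known about future arrivals.\\
(c) Service times are independent. They may be unknown, forecast on arrival with an error of size $\sigma$, or known exactly on arrival.\\
(d) On average at most $m$ customers per unit time may be moved between servers. The main case is $m=0$.

The population fluctuates by order $\sqrt r$, and an online discipline cannot foresee these fluctuations. One might therefore expect to waste order $\sqrt r$ servers unless customers are migrated. We show that this is typically true when service times are unknown. When they are known it is false, and the correct order is $r^{1/4}$.

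Here is an informal explanation. In time $h$ the population changes by about $\sqrt{rh}$. To keep the number of excess servers near $b$, a discipline has to vacate about $b$ servers in every period of length $b^2/r$, that is, $r/b$ servers per unit time. Suppose that a server being vacated is partly empty for a time $\delta$. Then vacating itself wastes $\delta r/b$ servers, and the two costs balance at $b=\sqrt{r\delta}$. With no information, $\delta$ is of order $1$. With exact information, a free place can be held for a customer who will leave together with the other customers of that server. About $r\delta^2$ customers arrive in one given window of length $\delta$ and leave in another. So $\delta$ can be reduced to $r^{-1/2}$, which gives $b=r^{1/4}$.

\subsection{Previous work}

The model, and Greedy algorithms that asymptotically minimize a strictly convex approximation of the number of occupied servers, are due to \cite{St13}. Stolyar and Zhong obtained an excess of $o(r)$ servers by a Greedy algorithm with safety stocks \cite{SZ13}, and by a version \cite{SZ21} of their randomized algorithm GRAND \cite{SZ15}. Ranked servers are treated in \cite{St24}. The closest result to ours is that of Hong, Xie and Wang \cite{HXW}. They obtain an $O(\sqrt r)$ gap with a discipline that knows the system parameters, in a more general model with time-varying customer sizes. None of these disciplines uses individual service times. We know of no published lower bound of growing order on the loss caused by online placement in this model. The reserved slots used below are close relatives of the tokens in \cite{St13,HXW}.

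Known lifetimes have been studied mostly in the worst case. The idea of grouping items by departure time appears in Ren and Tang \cite{RT}, and Azar and Vainstein \cite{AV} found the order of the optimal competitive ratio. For items of equal size, with lifetimes and the average load known, Buchbinder et al.\ \cite{BFMMN} obtain an additive loss of order $\sqrt{\mbox{OPT}\log\mu}$, where $\mu$ is the ratio of the extreme lifetimes. They also prove a worst-case lower bound of that order. See \cite{LAVA,LT} for lifetime forecasts in practice.

For stochastic bin packing without departures, Courcoubetis and Weber \cite{CW} showed that the order of the optimal waste is determined by the position of the arrival rate vector relative to a polyhedral cone. Theorem~\ref{th-all} is a classification of the same kind. The idea that a dip in the population forces waste under every policy is familiar from dynamic storage allocation \cite{CL}. An example where advance information changes the order of a queueing cost is given in \cite{SSX}.

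\section{Model and main results}
\label{sec-model}

Customers of type $i\in\{1,\ldots,I\}$ arrive as a Poisson process of rate $\lambda_i r$, where $\lambda_i>0$ is fixed and $r\to\infty$. A type $i$ service time $S$ has mean $1/\mu_i$ and a bounded density, which does not depend on $r$. Arrival processes and service times are mutually independent. Put $\rho_i=\lambda_i/\mu_i$.

A server can hold $k_i$ customers of each type $i$ simultaneously if and only if the {\em configuration} $k=(k_i)$ belongs to a given finite set $\bar\ck$. This set contains the unit vectors $e_i$, and with each $k$ it contains all non-negative integer vectors $k'\le k$. Let $\ck=\bar\ck\setminus\{0\}$. There are infinitely many servers, and each customer is placed into one on arrival. Placement does not affect service times.

Let $Y_i(t)$ be the number of type $i$ customers present. We let arrivals run from time $-\infty$. Then $Y(\cdot)$ is stationary, and the $Y_i(t)$ are independent Poisson variables with means $r\rho_i$. Control starts at time $0$, when each customer present has a separate server. Let $N(t)$ be the number of occupied servers.

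We consider two kinds of information.

{\bf No forecasts.} A service time is learned only when it ends. In this case we assume that the service time distributions have bounded hazard rates, and we set $\sigma=1$. With exponential service times and no migration, this is the model of \cite{St13}.

{\bf Forecasts.} Each customer reveals on arrival a forecast $\hat S\ge 0$, and
$$
S=\hat S+\sigma E,
$$
where $E$ is a mean one exponential variable, independent of $\hat S$. The pairs $(\hat S,E)$ are independent across customers and identically distributed within a type. Here $0\le\sigma\le r^{-\theta}$ for some fixed $\theta>0$, and $\sigma=0$ means that service times are known exactly. We assume that for each $A$ there is $g_A>0$ such that, for all types and all large $r$,
\begin{equation}\label{eq-density}
\pr\{s<\hat S\le s'\}\ge g_A(s'-s), \qquad 0<s<s'\le A+1 .
\end{equation}
For $\sigma=0$ this says that the densities are bounded away from zero on bounded intervals. Exponential service times are covered for every $\sigma$ in the above range. Indeed, let $\hat S$ be $0$ with probability $\sigma\mu_i$, and exponential with rate $\mu_i$ otherwise. Then the Laplace transform of $S$ is $\mu_i/(\mu_i+s)$.

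A {\em discipline} may use the system parameters, the whole observed history and independent randomization. It may also move customers between servers at any time. If $M(T)$ is the number of such {\em migrations} in $[0,T]$, we require $\limsup_{T\to\infty}\E M(T)/T\le m$, where $0\le m=o(r)$. For a process $f(\cdot)$, write
$$
\langle f\rangle=\limsup_{T\to\infty}\frac1T\int_0^T \E f(t)\,dt .
$$
Let $N^*_r$ be the infimum of $\langle N\rangle$ over all disciplines, for the given information and the given $m$.

For $y\in\R_+^I$ define
\begin{equation}\label{eq-lp}
L(y)=\min\Big\{\sum_{k\in\ck}x_k ~\Big|~ x\ge 0,~ \sum_{k\in\ck}k x_k=y\Big\}=\max_{\eta\in\ch}\eta\cdot y,
\end{equation}
where $\ch=\{\eta\in\R_+^I ~|~ \eta\cdot k\le 1,~\forall k\in\ck\}$. The second equality is linear programming duality; monotonicity of $\bar\ck$ allows the restriction to $\eta\ge0$. The best packing of a population $y$ uses between $L(y)$ and $L(y)+I$ servers. Hence
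$$
G_r=N_r^*-\E L(Y(0))\ge 0
$$
is, up to a constant, the unavoidable loss relative to optimal repacking at every instant.

Let $\ch^*$ be the set of maximizers in (\ref{eq-lp}) for $y=\rho$. It is a single point unless $\rho$ lies on one of finitely many hyperplanes. Our lower bound uses the following condition.

\medskip
\noindent{\bf (F)} The set $J=\{i ~|~ 0<\eta_i<1\}$ is non-empty and is the same for all $\eta\in\ch^*$.
\medskip

Condition (F) holds whenever $\ch^*$ is a single non-integer point. A single integer point describes a special situation: there are ``large'' customers, no two of which can share a server, and all other customers fit into the room they leave. This cannot happen if, for example, $2e_i\in\ck$ for all $i$. Finally, with $r/0=\infty$, put
$$
\gamma_r=\min\{r^{1/4}+\sqrt{r\sigma},~ r/m\}.
$$

We prove three {\bf main results}.\\
{\em (a) Under (F), no discipline has a loss of smaller order than $\gamma_r$ (Theorem~\ref{th-lower}).\\
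(b) For every $\ck$ and every $\rho$, a discipline that uses forecasts and no migration has loss $O(r^{1/4}+\sqrt{r\sigma})$ (Theorem~\ref{th-upper}).\\
(c) In all cases $G_r=O(\gamma_r)$. The excess $N^*_r-rL(\rho)$ is of exact order $\gamma_r$ if $\ch^*$ is a single non-integer point, is bounded if $\ch^*$ is a single integer point, and is of exact order $\sqrt r$ otherwise (Theorem~\ref{th-all}).}

\subsection{Basic notation and conventions}

We write $|y|=\sum_i|y_i|$, $\kappa=\max_{k\in\ck}|k|$ and $\lambda=\sum_i\lambda_i$. The $L^p$ norm of a random variable is $\|\cdot\|_p$. Throughout, $r$ is sufficiently large. Positive constants $c,C$ may change from line to line. They do not depend on $r$, on time, or on the discipline, and $o(\cdot)$ terms are uniform in the same way. The relation $f\asymp g$ means $cg\le f\le Cg$. A quantity is {\em negligible} if it is $O(r^{-p})$ for every $p$. Processes are right-continuous.

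Our disciplines give some servers a {\em label} $k\in\ck$. Such a server has $k_i$ {\em slots} of each type $i$, and a slot holds at most one customer of its type. A labeled server may be empty. A {\em private} server holds one customer and receives no others. The servers occupied at time $0$ are private.

\section{Optimal packings and fluctuations of the population}

The first lemma is a standard fact of parametric linear programming (cf.\ \cite{WW}).

\begin{lem}\label{lem-select}
There is a Lipschitz map $y\mapsto x(y)$ on $\R_+^I$ such that $x(y)$ attains the minimum in (\ref{eq-lp}). It is linear on each of finitely many closed cones covering $\R_+^I$.
\end{lem}

{\em Proof.} Perturb the unit costs in (\ref{eq-lp}) so slightly that every dual feasible basis of the new program is dual feasible for the old one. Do this generically, so that no non-basic reduced cost is zero. For each $y$ the new program has a unique solution $x(y)$. It is the basic solution of any dual feasible basis whose cone contains $y$, and so it also solves (\ref{eq-lp}). The map is linear on each of these closed cones, hence continuous, hence Lipschitz. $\Box$

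We fix this map. Define
$$
\Omega(t,h)=\sup\{|Y(s)-Y(s')| ~:~ s,s'\in[t-h,t]\}.
$$

\begin{lem}\label{lem-fluct}
(i) For $p\ge1$ and $h\ge 1/r$, $~\|\Omega(t,h)\|_p\le C_p\sqrt{rh}$.\\
(ii) For a fixed non-zero linear form $\varphi$ and $u\ge1$, $~\pr\{|\varphi(Y(t))|\le u\}\le Cu/\sqrt r$.
\end{lem}

{\em Proof.} (i) By the displacement theorem, type $i$ departures, like type $i$ arrivals, form a Poisson process of rate $\lambda_i r$. So an increment of $Y_i$ is a difference of increments of two centered Poisson processes. Apply Doob's inequality and the Poisson moment bounds to each of them separately.

(ii) Condition on all coordinates except one on which $\varphi$ depends. The remaining coordinate takes each value with probability at most $C/\sqrt r$. $\Box$

\section{A lower bound for all disciplines}

\begin{thm}\label{th-lower}
If (F) holds, then $G_r\ge c\gamma_r$.
\end{thm}

Fix a discipline. Let $\eta(t)$ maximize $\eta\cdot Y(t)$ over the vertices of $\ch^*$, with a fixed rule for ties, and put
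$$
W(t)=N(t)-\eta(t)\cdot Y(t).
$$
For $y$ near $\rho$ the maximum in (\ref{eq-lp}) is attained at a vertex of $\ch^*$. The vector $Y(t)/r$ lies outside a given neighborhood of $\rho$ with negligible probability. Therefore
\begin{equation}\label{eq-W}
\E[\eta(t)\cdot Y(t)]=\E L(Y(0))+o(1),
\end{equation}
and it suffices to prove $\langle W\rangle\ge c\gamma_r$.

An occupied server in configuration $k$ contributes $1-\eta(t)\cdot k\ge0$ to $W(t)$. Call the server {\em loose} if its contribution is positive. There are finitely many possible contributions, so at most $CW(t)$ servers are loose.

A {\em $J$-customer} is one whose type is in $J$, and a {\em $J$-server} is a server holding at least one $J$-customer. For $i\notin J$ the coordinate $\eta_i$ is $0$ or $1$. By convexity it is constant on $\ch^*$. A $J$-server cannot hold a customer with $\eta_i=1$, so only its $J$-customers count in $\eta(t)\cdot k$. We will use two facts:

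\medskip
\noindent (L1) A server with exactly one $J$-customer is loose.\\
(L2) An occupied server with room for another $J$-customer is loose.
\medskip

\noindent The second holds because $k+e_i\in\ck$ implies $\eta\cdot k\le1-\eta_i$.

Let $V_h(t)$ be the number of servers that are $J$-servers at time $t$ but not at time $t+h$. We first show that a small excess forces $V_h$ to be large.

\begin{lem}\label{lem-need}
For $1/r\le h\le1$, $~c\sqrt{rh}\le\langle V_h\rangle+\langle W\rangle$.
\end{lem}

{\em Proof.} Let $\psi(y)=\max_{\eta\in\ch^*}\sum_{i\in J}\eta_iy_i$. For $y=Y(t)$ the maximum is attained at $\eta(t)$. If $N_J(t)$ is the number of $J$-servers, then $N_J(t)-\psi(Y(t))$ is their total contribution to $W(t)$, and so it lies in $[0,W(t)]$. Hence
\begin{equation}\label{eq-drop}
[\psi(Y(t))-\psi(Y(t+h))]^+\le V_h(t)+W(t+h).
\end{equation}
Fix $i\in J$. Let $\Pi$ be the number of type $i$ customers who arrive in $(t,t+h]$ and are present at $t+h$. It is Poisson with mean at least $crh$, and is independent of the pair $(Y(t),Y(t+h)-\Pi e_i)$. The function $\psi$ increases in $y_i$ with slope at least $c$. Conditioning on that pair, and letting $\Pi'$ be an independent copy of $\Pi$, we get
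$$
\E|\psi(Y(t))-\psi(Y(t+h))|\ge c\,\E|\Pi-\Pi'|\ge c\sqrt{rh}.
$$
By stationarity, the left side of (\ref{eq-drop}) has half of this mean absolute value as its mean. Now average over $t$. $\Box$

Next we show that a large $V_h$ has to be paid for, by excess servers or by migrations.

\begin{lem}\label{lem-cost}
For $h>0$, with $h/0=\infty$,
$$
\langle V_h\rangle\le Cmh+C\,(1+\min\{h/\sigma,~rh^2\})\,\langle W\rangle .
$$
\end{lem}

{\em Proof.} We prove one bound for each term in the minimum.

Let $\sigma>0$. Given the observed history, each customer completes service with intensity at most $C/\sigma$. A server can cease to be a $J$-server only through a migration, or through the departure of its only $J$-customer. By (L1), such events occur at a long-run mean rate of at most $m+C\langle W\rangle/\sigma$. Each event accounts for a server in $V_h(t)$ for a set of $t$ of length at most $h$. This gives the first bound.

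For the second bound, enlarge the history so that each service time is revealed on arrival. Call two $J$-customers a {\em close pair} if their departure times differ by at most $h$. By (L1), a server counted in $V_h(t)$ is of one of three kinds:
\begin{itemize}
\item it is loose at $t$;
\item a customer migrates from it in $(t,t+h]$;
\item at time $t$ it holds two $J$-customers who both depart in $(t,t+h]$.
\end{itemize}
The first two kinds contribute at most $C\langle W\rangle+mh$ to $\langle V_h\rangle$. A given close pair makes its server one of the third kind for a set of $t$ of length at most $h$. It remains to bound the rate at which close pairs are brought into a common server.

At most $2\kappa^2$ pairs per migration are formed in servers that are involved in a migration at that instant. Any other pair is formed when a $J$-customer arrives, at some time $s$, and joins a server that by (L2) is loose at $s-$. The loose servers hold at most $CW(s-)$ customers. The service time densities are bounded. Hence arrivals that will depart within $h$ of one of those customers have intensity at most $CrhW(s-)$, and each such arrival forms at most $\kappa$ pairs. Close pairs are therefore formed at a long-run mean rate of at most $C(m+rh\langle W\rangle)$. Multiplying by $h$ gives the second bound. $\Box$

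{\em Proof of Theorem~\ref{th-lower}.} Take
$$
h=\min\{\max\{\sigma,r^{-1/2}\},~\epsilon r/m^2\}
$$
with a small fixed $\epsilon>0$. Then $1/r\le h\le1$, $\min\{h/\sigma,rh^2\}\le1$ and $mh\le\sqrt{\epsilon rh}$. The two lemmas give
$$
c\sqrt{rh}\le C\sqrt{\epsilon rh}+C\langle W\rangle ,
$$
with constants that do not depend on $\epsilon$. For small enough $\epsilon$ this yields $\langle W\rangle\ge c\sqrt{rh}\ge c\gamma_r$. $\Box$

\section{The Deadline discipline}
\label{sec-deadline}

In this section and the next, forecasts are available and no migration is used. Condition (F) is not assumed.

The discipline uses three constants $A,M,B\ge1$. We choose $A$ and $M$ in Lemma~\ref{lem-bulk}, independently of $B$. We choose $B$, depending on $A$, in Lemma~\ref{lem-empty}. Put
$$
\delta=\sigma+Br^{-1/2},\qquad \beta=\delta^{-1/2},\qquad \zeta=\beta^{1/100},
$$
$$
q=\lceil\delta\sqrt r\,\rceil,\qquad b=\lceil q\beta\rceil,\qquad a=\lceil A/\delta\rceil .
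$$
Then $r^c\le\beta\le r^{1/4}$, and
\begin{equation}\label{eq-scales}
b\asymp\sqrt{r\delta}\asymp r^{1/4}+\sqrt{r\sigma},\qquad q\beta^2\asymp\sqrt r,\qquad r\delta^2\ge Bq/2,\qquad ab=o(r).
\end{equation}
Let $t_j=j\delta$, and call $(t_{j-1},t_j]$ {\em epoch} $j$. A customer who arrives at $s$ is {\em due} at $s+\hat S$. If still present at or after that time, the customer is {\em overdue}. The remaining service time of an overdue customer is exponential with mean $\sigma\le\delta$.

Let $\bar Y_i(t)$ be the point of $[r\rho_i-\zeta\sqrt r,\,r\rho_i+\zeta\sqrt r]$ nearest to $Y_i(t)$. Both $\pr\{\bar Y(t)\ne Y(t)\}$ and $\E|\bar Y(t)-Y(t)|$ are negligible. The discipline tries to keep the number $n_k(t)$ of servers with label $k$ close to the target
$$
\xi_k(t)=x_k(\bar Y(t)).
$$
Labels in $\ck_0=\{k~|~x_k(\rho)>0\}$ are called {\em bulk}, and those in $\ck_1=\ck\setminus\ck_0$ are called {\em marginal}. Every type occurs in some bulk label, because $\rho_i>0$.

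A bulk target is of order $r$. We follow it by vacating servers at a constant rate, on a schedule fixed long in advance, and opening new ones on demand. Marginal labels matter only when $\rho$ is on the boundary of a cone in Lemma~\ref{lem-select}. Their targets are then of order $\sqrt r$ and may vanish. Long notice is impossible for them, and we fill their servers with short-lived customers.

\begin{definition}[Deadline discipline]\label{def-deadline}
A labeled server is either {\em regular} or has a {\em deadline} $t_d$. At its deadline it is {\em retired}: it loses its label and receives no more customers. Each slot of a server with a deadline has a {\em release epoch}, and accepts only one more customer, its {\em final} customer. Such a slot is {\em waiting} if it is empty and has not yet had its final customer. Ties below are broken by a fixed rule.
\begin{enumerate}
\item {\em Arrivals.} A type $i$ customer who arrives at $t$ and is due in epoch $d$ is placed by the first rule that applies.
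\begin{enumerate}
\item If some type $i$ slots with deadline $t_d$ are waiting, the customer takes one with the latest release epoch.
\item If $Y_i(t)>r\rho_i+\zeta\sqrt r$, the customer takes a private server.
\item The customer takes an empty type $i$ slot of a regular server. If there is none, a new regular server is first {\em opened}. Its label minimizes $n_k(t-)-\xi_k(t)$ over $k\in\ck_0$ with $k_i>0$.
\end{enumerate}

\item {\em Bulk labels.} At each $t_j$, $j\ge0$, and for each $k\in\ck_0$, eligible regular servers with label $k$ are given the deadline $t_{j+a}$ one at a time, until $b$ have been chosen or none is eligible. A server is {\em eligible} if each of its slots holds a customer due in one of the epochs $j+1,\ldots,j+a$, and none of these customers is due in a crowded epoch. The epoch in which the occupant is due becomes the release epoch of the slot.

Epoch $\ell$ is {\em crowded} if, among the slots of all bulk servers chosen so far, at least $Mb$ have release epoch $\ell$, or at least $q$ have both release epoch $\ell$ and deadline $t_{j+a}$.

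\item {\em Marginal labels.} For $k\in\ck_1$, let $P_j^k$ be the least power of $2$ that is at least
$$
4\sqrt{\max\{\xi_k(t_j)/q,~\beta^{7/5}\}} .
$$
If $n_k<\xi_k(t_j)$ after the retirements at $t_j$, a {\em batch of length} $P^k_j$ is created. It consists of $q$ new servers with label $k$ for each of the deadlines $t_{j+1},\ldots,t_{j+P^k_j}$. All their slots have release epoch $j$.
\end{enumerate}
\end{definition}

\begin{thm}\label{th-upper}
For every $\ck$ and $\rho$ there are constants $A,M,B,C$ such that, under the Deadline discipline,
$$
\langle N\rangle\le\E L(Y(0))+C\,(r^{1/4}+\sqrt{r\sigma}).
$$
\end{thm}

\section{Proof of Theorem~\ref{th-upper}}

By (\ref{eq-scales}) we must bound the loss by $Cb$. Only long-run averages matter, so we take the epoch index $j$ larger than a threshold that may depend on $r$. In this section $h$ is a non-negative integer, and suprema over $h$ are restricted to terms that are defined.

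Put $\omega_{j,h}=\Omega(t_j,h\delta)$. By Lemma~\ref{lem-fluct}, $\|\omega_{j,h}\|_p\le C_pb\sqrt h$. Let $\Gamma_j(v)=\sup_h(\omega_{j,h}-vh)$. Then
\begin{equation}\label{eq-Gamma}
\|\Gamma_j(v)\|_4\le Cb^2/v,\qquad 0<v\le b.
\end{equation}
To see this, let $h_0=\lceil b^2/v^2\rceil$ and use $(x-y)^+\le x^3/y^2$ to get
$$
\Gamma_j(v)\le\omega_{j,h_0}+\sum_{n\ge0}\frac{\omega_{j,2^{n+1}h_0}^3}{(v2^nh_0)^2}.
$$
The first term has $L^4$ norm at most $Cb^2/v$, and the $n$-th summand at most $C2^{-n/2}b^2/v$.

\subsection{Marginal labels}

For $k\in\ck_1$ we have $x_k(r\rho)=0$, and so $\xi_k(t)\le C|\bar Y(t)-r\rho|$. It follows that
\begin{equation}\label{eq-crude}
\xi_k(t)\le C\zeta\sqrt r,\qquad P^k_j\le C\beta\sqrt\zeta\le a,\qquad n_k(t)\le C\zeta\sqrt r,\qquad \|P^k_j\|_8\le C\beta .
\end{equation}
Let $\Delta^k_j=n_k(t_j)-\xi_k(t_j)$.

\begin{lem}\label{lem-marginal}
For $k\in\ck_1$ and fixed $\epsilon>0$, $~\E\sup_h\,(|\Delta^k_{j-h}|-\epsilon bh)\le C_\epsilon b$.
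\end{lem}

{\em Proof.} Drop the superscript $k$ and denote the supremum by $\Phi$. Put
$$
z_u=\xi_k(t_u)/q,\qquad \nu_u=n_k(t_u)/q,\qquad z_*=\beta^{7/5}.
$$
A batch is {\em alive} until its last deadline, and $\nu_u$ is the sum of the remaining lengths of the batches alive just after $t_u$. If $p_u$ is the number of these batches, then
$$
\nu_u=\nu_{u-1}-p_{u-1}+P_u\,{\bf 1}\{\nu_{u-1}-p_{u-1}<z_u\}.
$$

Consider the event that $\bar Y(t_j)=Y(t_j)$ and $\omega_{j,h}\le\zeta b\sqrt h$ for all $h\le r$. By Markov's inequality its complement has negligible probability. Since $0\le\Phi\le r$, we may restrict attention to this event. On it,
$$
|z_{j-h}-z_j|\le C\zeta\beta\sqrt h\qquad\mbox{for all } h;
$$
for $h>r$ this follows from (\ref{eq-crude}). Set
$$
\tau=\sqrt{\max\{z_j,z_*\}},\qquad H=\lceil\zeta\tau\rceil .
$$
Since $\tau^{3/2}\ge\beta\zeta^5$ and $\tau\le C\beta\sqrt\zeta$, we have, uniformly in $h$,
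\begin{equation}\label{eq-near}
|z_{j-h}-z_j|\le C\omega_{j,3H}/q=o(\tau^2)\qquad\mbox{for } h\le 3H,
\end{equation}
\begin{equation}\label{eq-far}
z_{j-h}=o(\beta h)\quad\mbox{and}\quad P_{j-h}=o(h)\qquad\mbox{for } h\ge H.
\end{equation}

{\em Step 1: the distant past.} By (\ref{eq-far}), a batch alive just after $t_{j-h}$ was created at some $t_{j-h'}$ with $h\le h'\le\max\{H,3h/2\}$. Between creations $\nu$ does not increase. Looking at the most recent creation, we see that either $\nu_{j-h}=0$, or
\begin{equation}\label{eq-last}
z_{j-h'}>0\quad\mbox{and}\quad\nu_{j-h}\le z_{j-h'}+P_{j-h'}
\end{equation}
for some $h'$ in that range. For $h\ge H$, both $z_{j-h}$ and $\nu_{j-h}$ are therefore $o(\beta h)$. Such $h$ do not contribute to $\Phi$.

{\em Step 2: the number of batches.} Let $j-2H\le u\le j$. All batches alive just after $t_u$ were created at or after $t_{j-3H}$. By (\ref{eq-near}), the lengths $P_{j-3H},\ldots,P_j$ lie in $[3.9\tau,9\tau]$ and take at most two values. By (\ref{eq-last}), $\nu_u\le2\tau^2$. Alive batches with the same initial length have distinct remaining lengths, so $\nu_u\ge p_u^2/4$. Hence
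\begin{equation}\label{eq-piles}
\nu_u/(9\tau)\le p_u\le2\sqrt{\nu_u}\le2.9\tau .
\end{equation}

{\em Step 3: the case $z_j\le z_*$.} Here $\Phi\le2qz_*$. Moreover, by (\ref{eq-last}), $\Phi=0$ unless $z_u>0$ for some $u\in[j-3H,j]$. For such $u$ we have $\xi_k(t_u)=\varphi(\bar Y(t_u))$, where $\varphi$ is one of the finitely many non-zero linear pieces of $x_k(\cdot)$. By (\ref{eq-near}), $|\varphi(Y(t_j))|\le3qz_*$. By Lemma~\ref{lem-fluct}(ii), this has probability at most $Cz_*/\beta^2$. So this case contributes at most
$$
Cqz_*^2/\beta^2=Cq\beta^{4/5}\le Cb
$$
to $\E\Phi$.

{\em Step 4: the case $z_j>z_*$.} Now $z_j=\tau^2$. Let $j-2H<u\le j$. If $\nu_u<z_u$, then a batch was created at $t_u$, and (\ref{eq-piles}) gives $\nu_u\ge\nu_{u-1}+\tau$. If $\nu_u>z_u+9\tau$, then no batch was created. In that case $\nu_{u-1}\ge\nu_u\ge0.9\tau^2$, and (\ref{eq-piles}) gives $\nu_u\le\nu_{u-1}-\tau/10$.

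Since $0\le\nu_u\le2\tau^2$, neither situation can last for more than $20\tau$ consecutive steps. Let $h\le H$. If one of them holds at $j-h$, let $j-h'$ be the last earlier index at which that one fails. Otherwise let $h'=h$. Then $h\le h'\le2H$ and
$$
|\Delta_{j-h}|\le9q\tau+C\omega_{j,h'}-(h'-h)q\tau/10 .
$$
Therefore, with $c\le 1$ depending on $\epsilon$,
$$
\Phi\le9q\tau+C\,\Gamma_j(cb\min\{1,\tau/\beta\}).
$$
By (\ref{eq-crude}), $\E\, q\tau\le Cb$. By (\ref{eq-Gamma}), the second term contributes at most $Cb$ on $\{\tau>\beta\}$. For $n\ge0$, the event
$$
\{z_j>z_*,~~2^{-n-1}<\tau/\beta\le2^{-n}\}
$$
has probability at most $C4^{-n}$, again by Lemma~\ref{lem-fluct}(ii). By H\"older's inequality and (\ref{eq-Gamma}), the second term contributes at most $C4^{-3n/4}2^nb=C2^{-n/2}b$ on this event. Summing over $n$ completes the proof. $\Box$

\subsection{Empty slots in servers with deadlines}

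Let $T_j$ be the number of servers retired at $t_j$. Let $U(t)$ be the number of empty slots in labeled servers that have a deadline, and let $U_j$ be the supremum of $U(t)$ over $(t_{j-1},t_j)$.

\begin{lem}\label{lem-empty}
We have $\|T_j\|_4\le Cb$ for all $j\ge0$. If $B$ is large enough, depending on $A$, then also $\|U_j\|_4\le Cb$ for all $j\ge1$.
\end{lem}

{\em Proof.} By the definition of the discipline,
$$
T_j\le|\ck|b+q\sum_{k\in\ck_1}\sum_{d\ge1}{\bf 1}\{P^k_{j-d}\ge d\}.
$$
By (\ref{eq-crude}), the indicator has $L^4$ norm at most $\min\{1,C\beta^2/d^2\}$. The sum of these norms over $d$ is at most $C\beta$, which proves the first claim.

Let $R_\ell$ be the number of slots with release epoch $\ell$. These slots and their deadlines are known at time $t_\ell$, and
$$
R_\ell\le Mb+\kappa+\kappa q\sum_{k\in\ck_1}P^k_\ell .
$$
Thus $\|R_\ell\|_4\le Cb$. Also, at most $Q=3\kappa|\ck|q$ slots share a given release epoch $\ell$ and a given deadline $t_d$, and always $d-\ell\le a$.

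Consider the slots counted by $U(t)$ at some time in $(t_{j-1},t_j)$. At most $\kappa T_j$ of them have deadline $t_j$. No customer leaves before being due. So each of the others has a release epoch $\ell\le j$, a deadline $t_d$ with $d>j$, and no final customer by time $t_{j-1}$. Let $U_{j,w}$ be the number of slots with these three properties and with $\ell=j-1-w$. Then
$$
U_j\le\kappa T_j+\sum_{w\ge-1}U_{j,w},\qquad U_{j,w}\le R_\ell .
$$

Let $w\ge2$ and $w'=\lfloor w/2\rfloor$. Condition on the history up to $t_\ell$, and fix a type $i$ slot with release epoch $\ell$ and deadline $t_d$, $d>j$. If its old occupant is still there, that customer is overdue, and stays until $t_{\ell+w'}$ with probability at most $e^{-w'}$.

Suppose that no old occupant remains at $t_{\ell+w'}$ and that the slot is counted in $U_{j,w}$. Then it waits throughout $(t_{\ell+w'},t_{\ell+w}]$. By rule 1(a), every type $i$ customer who arrives in this interval and is due in epoch $d$ becomes the final customer of another slot, with deadline $t_d$ and release epoch in $[\ell,\ell+w]$. There are at most $2wQ$ such slots.

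The number of these arrivals is Poisson and is independent of the history up to $t_\ell$. By (\ref{eq-density}) and (\ref{eq-scales}), its mean is at least
$$
\lambda_ir\,(w\delta/2)\,g_A\delta\ge\lambda_ig_ABwq/4\ge4wQ,
$$
provided that $B\ge48\kappa|\ck|/(g_A\min_i\lambda_i)$. Such a variable is at most $2wQ$ with probability at most $e^{-wQ/2}$.

So each slot is counted with conditional probability at most $Ce^{-w/2}$, and
$$
\E U_{j,w}^4\le\E[R_\ell^3U_{j,w}]\le Ce^{-w/2}\,\E R_\ell^4\le Ce^{-w/2}b^4 .
$$
Summing the $L^4$ norms over $w$ proves the second claim. $\Box$

\subsection{Bulk labels}

Suppose that a type $i$ arrival at time $s$ opens a regular server with label $k$. Then all type $i$ slots of regular servers were occupied. Also $Y_i(s)\le\bar Y_i(s)$, because rule 1(b) did not apply. Hence
$$
\sum_{k'\in\ck}k'_i\,n_{k'}(s-)\le\bar Y_i(s)+U(s-)=\sum_{k'\in\ck}k'_i\,\xi_{k'}(s)+U(s-).
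$$
By the choice of $k$ in rule 1(c), it follows that
\begin{equation}\label{eq-open}
n_k(s)-\xi_k(s)\le1+U(s-)+\kappa\sum_{k'\in\ck_1}|n_{k'}(s-)-\xi_{k'}(s)| .
\end{equation}
At most $|\ck|ab$ bulk servers have a deadline at any time. So (\ref{eq-scales}) and (\ref{eq-crude}) show that the right side of (\ref{eq-open}) is $o(r)$ on every sample path. For bulk labels, $n_k$ increases only at openings. Together with (\ref{eq-crude}) this gives
\begin{equation}\label{eq-apriori}
n_k(t)\le rx_k(\rho)+o(r)\qquad\mbox{for all } k\in\ck,~t\ge0 .
\end{equation}

The mean number of customers placed by rule 1(b) and still present is at most
$$
\sum_ir\rho_i\,\pr\{Y_i(0)+1>r\rho_i+\zeta\sqrt r\},
$$
which is negligible. The mean number of initial customers still present tends to $0$ as $t\to\infty$. Thus, for large $t$, the mean number of occupied private servers is negligible.

\begin{lem}\label{lem-bulk}
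The constants $A$ and $M$ can be chosen, independently of $B$, so that the following holds for all large $j$. Except with negligible probability, exactly $b$ servers of each bulk label are given a deadline at $t_j$.
\end{lem}

{\em Proof.} Let $x_*=\min_{k\in\ck_0}x_k(\rho)$, and let $S_i$ denote a type $i$ service time. Choose $A$ and then $M$ so that
$$
\sum_i\lambda_i\E(S_i-A)^+\le x_*/8,\qquad 2\lambda\kappa|\ck|(A+1)/M\le x_*/4 .
$$
Except with negligible probability, the following hold at $t_j$:
\begin{itemize}
\item no private server is occupied, and $|Y(t_j)|\ge r|\rho|-o(r)$;
\item at most $o(r)$ customers are overdue;
\item at most $rx_*/4$ customers present are due after $t_{j+a}$;
\item at most $2\lambda r\delta$ customers are due in each of the epochs $j+1,\ldots,j+a$.
\end{itemize}
Indeed, the last three counts are Poisson, with means $\lambda r\sigma$, at most $rx_*/8$, and $\lambda r\delta\ge\lambda\sqrt r$, respectively.

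All customers in retired servers are overdue. So the labeled servers hold at least $r|\rho|-o(r)$ customers. Compare this with (\ref{eq-apriori}), recalling that $\sum_k|k|x_k(\rho)=|\rho|$. We find that only $o(r)$ slots are empty, and that $n_k\ge rx_k(\rho)-o(r)$ for each $k$. Throughout the selection at $t_j$, each bulk label therefore has at least $(x_*-o(1))r$ regular servers with no empty slot and no overdue customer.

At most $\kappa|\ck|ab$ bulk slots have a release epoch later than $j$, and at most $\kappa|\ck|b$ have deadline $t_{j+a}$. Hence at most $\kappa|\ck|(a/M+b/q)$ of the epochs $j+1,\ldots,j+a$ are crowded. Since $a\delta\le A+1$ and $\delta b/q\to0$, at most $(x_*/4+o(1))r$ customers are due in them. So at least $(x_*/2-o(1))r$ servers of each bulk label remain eligible throughout the selection. $\Box$

{\em Remainder of the proof of Theorem~\ref{th-upper}.} Let $t\in(t_{j-1},t_j)$ with $j$ large. We claim that
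\begin{equation}\label{eq-track}
\E[n_k(t)-\xi_k(t)]\le Cb,\qquad k\in\ck .
\end{equation}
For $k\in\ck_1$ the difference is at most $|\Delta^k_{j-1}|+C\omega_{j,1}$, and Lemma~\ref{lem-marginal} applies.

Let $k\in\ck_0$. By Lemma~\ref{lem-bulk}, except with negligible probability, exactly $b$ servers with label $k$ are retired at each of $t_{j-1},\ldots,t_{j-\lceil r\rceil}$. By (\ref{eq-apriori}), the exceptional event can be ignored. Since $b\lceil r\rceil$ exceeds the bound in (\ref{eq-apriori}), a server with label $k$ must have been opened during this period. Let the last opening before $t$ occur at a time $s$ in epoch $j-h$. Then $n_k(t)=n_k(s)-bh$, and (\ref{eq-open}) gives
$$
n_k(t)-\xi_k(t)\le1+U_{j-h}+\kappa\sum_{k'\in\ck_1}|\Delta^{k'}_{j-1-h}|+C\omega_{j,h+1}-bh .
$$
Assign one third of $bh$ to each of the three random terms, and take the supremum over $h$ in each. By Lemma~\ref{lem-empty},
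$$
\E\sup_h(U_{j-h}-bh/3)\le\E U_j+\sum_{h\ge1}\frac{\E U_{j-h}^4}{(bh/3)^3}\le Cb .
$$
The second supremum has mean at most $Cb$ by Lemma~\ref{lem-marginal} with $\epsilon=1/(3\kappa|\ck|)$. The third has mean at most $Cb$ by (\ref{eq-Gamma}). This proves (\ref{eq-track}).

An occupied server is labeled, retired or private. Since $\sum_k\xi_k(t)=L(\bar Y(t))$, the mean number of labeled servers is at most $\E L(Y(0))+Cb$. A retired server holds only overdue customers, so the mean number of occupied retired servers is at most
$$
\sum_{h\ge1}\kappa e^{-(h-1)}\,\E T_{j-h}\le Cb .
$$
The mean number of occupied private servers is negligible. The theorem now follows from (\ref{eq-scales}). $\Box$

\section{The optimal number of servers in all cases}

\begin{thm}\label{th-all}
For every $\ck$ and $\rho$, with or without forecasts, $G_r\le C\gamma_r$. Thus $G_r\asymp\gamma_r$ under (F). Moreover:\\
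(i) if $\ch^*$ is a single non-integer point, then $N_r^*-rL(\rho)\asymp\gamma_r$;\\
(ii) if $\ch^*$ is a single integer point, then $0\le N_r^*-rL(\rho)\le C$;\\
(iii) if $\ch^*$ has more than one point, then $N_r^*-rL(\rho)\asymp\sqrt r$.
\end{thm}

{\em Proof.} By convexity, $N^*_r\ge\E L(Y(0))\ge rL(\rho)$. Besides the Deadline discipline we need two elementary ones, neither of which uses forecasts.

{\em Periodic repacking.} Fix a period $h\ge1/r$. At each multiple of $h$, add or remove labels so that $\lceil x_k(Y)\rceil$ servers have label $k$. Then migrate all customers outside labeled servers into empty slots. In between, an arrival takes an empty slot of its type if there is one, and a private server otherwise.

A type $i$ customer takes a private server only when all type $i$ slots are full. So the number of private servers in a period ending at $t$ is at most $C\Omega(t,h)$. By Lemma~\ref{lem-select}, both $N-L(Y)$ during the period and the number of migrations at its end are at most $C(1+\Omega(t,h))$. By Lemma~\ref{lem-fluct}, the loss is at most $C\sqrt{rh}$ and the migration rate is at most $C\sqrt{r/h}$. If $m>0$, we take $h$ to be a large constant times $r/m^2$, and obtain $G_r\le Cr/m$.

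{\em Static reservation.} Fix $y\in\R_+^I$, and give label $k$ permanently to $\lceil rx_k(y)\rceil$ servers. There are $s_i=ry_i+O(1)$ slots of type $i$, with $s_i\ge ry_i$. Arrivals are placed as above, and nobody migrates. The type $i$ slots form an Erlang loss system. For any service time distribution with the given mean, the number of occupied slots has the limiting distribution \cite{Sev}
$$
\pi_i(n)=\pr\{Y_i(0)=n ~|~ Y_i(0)\le s_i\}.
$$
The mean number of type $i$ customers in private servers then tends to $r\rho_i\pi_i(s_i)$. For $y=\rho$ we have $\pi_i(s_i)\le C/\sqrt r$, and so
\begin{equation}\label{eq-static}
N^*_r\le rL(\rho)+C\sqrt r .
\end{equation}
(For exponential service times a bound of this order is in \cite{HXW}.) Periodic repacking, (\ref{eq-static}) and Theorem~\ref{th-upper} together give $G_r\le C\gamma_r$. Theorem~\ref{th-lower} gives the reverse bound under (F).

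(i) Condition (F) holds, and $\E L(Y(0))=rL(\rho)+o(1)$ by (\ref{eq-W}).

(ii) Let $\ch^*=\{\eta\}$. Use static reservation with $y_i=\rho_i-\epsilon$ if $\eta_i=1$, and $y_i=\rho_i+\epsilon$ if $\eta_i=0$. For small fixed $\epsilon>0$ we have $L(y)=\eta\cdot y$. So there are $\sum_{i:\,\eta_i=1}s_i+O(1)$ labeled servers.

If $\eta_i=0$, then $\pi_i(s_i)$ is negligible. If $\eta_i=1$, then $s_i$ plus the number of private type $i$ customers equals $Y_i$ plus the number of empty type $i$ slots. The number of these empty slots has bounded limiting mean, because $\pi_i(n-1)/\pi_i(n)=n/(r\rho_i)\le1-c$ for $1\le n\le s_i$. Hence $\langle N\rangle\le r\,\eta\cdot\rho+C$.

(iii) Take distinct $\eta,\eta'\in\ch^*$. By the central limit theorem,
$$
\E L(Y(0))\ge\E\max\{\eta\cdot Y(0),\,\eta'\cdot Y(0)\}=rL(\rho)+\tfrac12\E|(\eta-\eta')\cdot Y(0)|\ge rL(\rho)+c\sqrt r .
$$
The upper bound is (\ref{eq-static}). $\Box$

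\section{Discussion}

Under (F), Theorem~\ref{th-all} gives an exchange rate between information and migration. Exact knowledge of service times is worth about $r^{3/4}$ migrations per unit time. Forecasts with error $\sigma\ge r^{-1/2}$ are worth about $\sqrt{r/\sigma}$. The order of the loss is not improved by accuracy beyond $r^{-1/2}$, or by fewer than $\sqrt r$ migrations per unit time. Using both tools gives the same order as using the better one alone.

In case (iii), the excess of order $\sqrt r$ over $rL(\rho)$ is present even with free repacking. By Theorem~\ref{th-upper}, online placement with known service times adds only $O(r^{1/4})$ to it. We have not determined the exact order of $G_r$ when $\ch^*$ has more than one point and (F) fails.

Some assumption on the service time distribution is needed for the lower bound. With one customer type and constant service times, filling servers in order of arrival leaves at most two of them partly occupied. Also, we have treated only additive exponential forecast errors. Lemma~\ref{lem-cost} uses their bounded hazard rate, and other error distributions may behave differently.

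Finally, the Deadline discipline is designed to establish the order of the loss. Unlike Greedy and GRAND, it uses the system parameters, and we have made no attempt to keep its constants small. It would be interesting to know whether a rule as simple as those, supplied with departure times, can attain the order $r^{1/4}$.

\end{document}
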